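\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\wR}{\underline{R}}
\newcommand{\Son}{S^{\mathrm{on}}}
\newcommand{\Sbat}{S^{\mathrm{bat}}}
\newcommand{\Sint}{S^{\mathrm{int}}}

\begin{document}

\title{A Short Proof of the Regret Bounds for \\ Batch Learning in Stochastic Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bandit policy that receives its feedback in $M$ batches of size $b$. A theorem of Provodin, Gajane, Pechenizkiy and Kaptein places its regret strictly above its online regret, and at most at $b$ times its online regret over $M$ rounds. We give a short proof. The three quantities are regrets of one policy that sees three nested sets of past rounds. For two arms, a single induction compares the three runs on every sample path. For finitely or infinitely many arms, where the theorem concerns worst-case regret, the comparison holds term by term, and we determine exactly when it is strict. Like the original proof, ours applies the informativeness assumption to histories of different lengths. This cannot be avoided: if the assumption is restricted to histories of equal length, each of the two-armed bounds is false.
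\end{abstract}

\section{Introduction}

Bandit policies are usually analyzed \textit{online}, with each reward revealed before the next decision. They are often deployed in \textit{batches}, with rewards revealed once every $b$ decisions. It is therefore useful to know what the online regret of a policy $\pi$ says about its batch version $\pi^b$. For a horizon $n=bM$ with $b>1$, Provodin et al.\ \cite{PGPK22} give the answer
\begin{equation}\label{eq:main}
R_n(\pi)<R_n(\pi^b)\le bR_M(\pi).
\end{equation}
They state it for the expected regret with two arms (their Theorem III.1), and for a worst-case regret with finitely and infinitely many arms (their Theorems III.2 and III.4).

Their argument rests on a lemma about time-averaged decision rules, and it alternates between a comparison inside a batch and a comparison across batches. For finitely many arms it also uses confidence intervals. We replace these tools by one observation. In each round the online agent sees every earlier round that the batch agent sees, and the batch agent sees every earlier round that is seen by the active one of $b$ online agents taking turns.

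The contributions of this note are as follows:
\begin{enumerate}
\item we prove \eqref{eq:main} for two arms by one induction, using sublinearity only in the first two rounds (Section~\ref{sec:two});
\item we prove both worst-case theorems from a single chain of inequalities, with no failure probability and without the informativeness and sublinearity assumptions (Section~\ref{sec:many});
\item we settle two points on which the original statements need care. Informativeness must cover histories of different lengths, as it does in the original proof, or \eqref{eq:main} is false (Section~\ref{sec:equal}). The strict worst-case inequality must exclude two degenerate cases, in which its sides coincide (Theorem~\ref{thm:many}).
\end{enumerate}

\subsection{Related work}

The closest works are \cite{PGPK22} and its workshop version \cite{PGPK21}, which runs the same two-armed argument under an assumption on variances. We know of no other proof of \eqref{eq:main}. Other work on batched bandits designs particular algorithms, either for a given number of batches \cite{PRCS16,GHRZ19} or for an imposed grid \cite{QW26}.

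Both of our ingredients are classical. Interleaving independent copies of an online algorithm is due to Weinberger and Ordentlich \cite{WO02}, and was extended to partial feedback and variable delays by Joulani et al.\ \cite{JGS13}. Reference \cite{PGPK22} also reads $bR_M(\pi)$ as the regret of $b$ independent agents, before replacing them by one agent that discards data. Ordering two processes by driving them with the same random numbers is the standard monotone coupling; see \cite{OB72,KKO77} for comparison theorems of this kind. What we add is that the interleaved, batch and online runs are nested, so that this coupling gives both bounds at once. The proofs below invoke no outside result.

\section{Problem formulation}

We recall the model of \cite{PGPK22}, and then describe batching by what the agent is allowed to see.

\subsection{Decisions and rewards}

In round $t\le n$ the agent picks $A_t$ from a bounded set $\mathcal A\subset\mathbb R^d$ and earns $X_t=\langle\theta_*,A_t\rangle+\eta_t$, where the noise has conditional mean zero. Changing decision sets are discussed in Section~\ref{sec:changing}. Let $a^*$ be an optimal action, and let $\Delta_a=\langle\theta_*,a^*-a\rangle$ be the gap of $a$.

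A \textit{history} $h$ is a sequence of fewer than $n$ action--reward pairs. We write $|h|$ for its length and $T(h)$ for the number of optimal actions in it. A \textit{policy} $\pi$ assigns to each history a distribution $\pi(\cdot\,|\,h)$ on $\mathcal A$, called a decision rule. The regret of a run of $n$ rounds is $\sum_{t\le n}\E\,\Delta_{A_t}$.

\subsection{Batch learning as a feedback schedule}

A \textit{schedule} $S$ is a sequence of sets $S_t\subseteq\{1,\dots,t-1\}$. To run $\pi$ under $S$ is to draw each $A_t$ from the decision rule of the history $(A_s,X_s)_{s\in S_t}$. For $t=jb+i$ with $0\le j<M$ and $1\le i\le b$, put
\begin{align*}
\Son_t&=\{1,\dots,t-1\},\\
\Sbat_t&=\{1,\dots,jb\},\\
\Sint_t&=\{lb+i:0\le l<j\}.
\end{align*}
The first schedule is online learning, with regret $R_n(\pi)$. The second keeps the decision rule fixed throughout each batch, and defines $\pi^b$ and $R_n(\pi^b)$. The third interleaves $b$ online runs of length $M$. Plainly,
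\begin{equation}\label{eq:nested}
\Sint_t\subseteq\Sbat_t\subseteq\Son_t\qquad\text{for all }t.
\end{equation}

\subsection{Preliminaries}

The first assumption says that more optimal observations lead to a decision that is no worse.

\begin{assumption}[Informativeness]\label{as:info}
If $|h|\le|h'|$ and $T(h)\le T(h')$, then the expected reward under $\pi(\cdot\,|\,h)$ is at most that under $\pi(\cdot\,|\,h')$.
\end{assumption}

Assumption II.1 of \cite{PGPK22} draws this conclusion from $T(h)\le T(h')$, for two histories with the same time index. Step~2 of the proof there applies it to an agent that keeps $b$ observations per batch and an agent that keeps one, so the lengths of the two histories may differ. We take the assumption in that sense, and need it only when $|h|\le|h'|$. Section~\ref{sec:equal} treats the narrower reading $|h|=|h'|$.

\begin{assumption}[Sublinearity]\label{as:sub}
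$R_t(\pi)/t$ is strictly decreasing on $1\le t\le n$.
\end{assumption}

This is Assumption II.2 of \cite{PGPK22}. We use only its first case, $R_1(\pi)>R_2(\pi)/2$.

\begin{assumption}[Monotonicity]\label{as:mono}
For each suboptimal action $a$ there is a nonincreasing function $f_a$ with values in $[0,1]$ such that $\pi(a\,|\,h)\le f_a(|h|+1)$ for all $h$. The function $f=1-\sum_a f_a$ is finite, and $f(t+1)>f(t)$ whenever $f(t)<1$.
\end{assumption}

Sums over $a$ run over the suboptimal actions. The $f_a$ may depend on $\theta_*$, so Assumption~\ref{as:mono} follows from either of Assumptions II.3 and II.4 of \cite{PGPK22}.

\section{Regret bounds for batch learning}

We treat the expected regret with two arms first, and then the worst-case regret with any number of arms.

\subsection{Bandits with 2 arms}\label{sec:two}

\begin{theorem}\label{thm:two}
Let $|\mathcal A|=2$, $b>1$ and $n=bM$. Under Assumptions~\ref{as:info} and~\ref{as:sub},
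\[
R_n(\pi)<R_n(\pi^b)\le bR_M(\pi).
\]
\end{theorem}

\begin{proof}
Since $R_1(\pi)>R_2(\pi)/2\ge0$, one arm has a gap $\Delta>0$. Assumption~\ref{as:info} therefore says that $\pi(a^*|\,h)=p(|h|,T(h))$ for a function $p$ that is nondecreasing in both arguments.

\textbf{Step 1 (Coupling).} Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. For each schedule $S$, define recursively
\begin{equation}\label{eq:rec}
Y^S_t=\mathbb I\Big\{U_t\le p\Big(|S_t|,\sum_{s\in S_t}Y^S_s\Big)\Big\}.
\end{equation}
This sequence has the law of $(\mathbb I\{A_t=a^*\})_t$ under $S$, so the regret of round $t$ is $\Delta\,\E[1-Y^S_t]$.

Suppose that $S_t\subseteq S'_t$ for all $t$. If $Y^S_s\le Y^{S'}_s$ for all $s<t$, then both arguments of $p$ in \eqref{eq:rec} are at least as large for $S'$ as for $S$, and so $Y^S_t\le Y^{S'}_t$. By induction this holds for all $t$. Hence, in every round, the regret under $S'$ is at most the regret under $S$.

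\textbf{Step 2 (Upper bound).} For $\Sint$, the recursion \eqref{eq:rec} on each residue class modulo $b$ is the online recursion of length $M$. The regret under $\Sint$ is thus $bR_M(\pi)$, and Step~1 with \eqref{eq:nested} gives $R_n(\pi^b)\le bR_M(\pi)$.

\textbf{Step 3 (Lower bound).} By Step~1 and \eqref{eq:nested}, no round costs $\pi$ more than it costs $\pi^b$. In round $2$ the batch agent has still seen nothing, so it pays $R_1(\pi)$, while the online agent pays $R_2(\pi)-R_1(\pi)<R_1(\pi)$. Hence $R_n(\pi)<R_n(\pi^b)$.
\end{proof}

\subsection{Bandits with finitely or infinitely many arms}\label{sec:many}

For more arms, \cite{PGPK22} considers a policy $\tilde\pi$ with a \textit{delayed start}. A rule $\pi^0$ that ignores the history plays the first $m$ batches, at a regret $C$. Then $\pi$ takes over in round $\tau=mb+1$ for the remaining $L=M-m$ batches. With finitely many arms, $\tau$ is chosen by a statistical test. With infinitely many, it is the first start of a batch at which $f>0$. We allow any choice, and set $m=M$ if $\pi$ never takes over.

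By Assumption~\ref{as:mono}, a decision of $\pi$ based on $t-1$ observations has regret at most
\[
g(t)=\sum_a\Delta_af_a(t),
\]
which is finite because the gaps are bounded. The \textit{worst-case regret} of \cite{PGPK22} is $C$ plus this bound for every decision from round $\tau$ on. In round $\tau+jb+i$, where $0\le j<L$ and $0\le i<b$, the online agent has $jb+i$ observations beyond those of the first phase. The batch agent has $jb$, and an agent that keeps one per batch has $j$. The three worst-case regrets are therefore
\begin{align}
\wR_n(\tilde\pi)&=C+\sum_{j=0}^{L-1}\sum_{i=0}^{b-1}g(\tau+jb+i),\label{eq:w1}\\
\wR_n(\tilde\pi^b)&=C+b\sum_{j=0}^{L-1}g(\tau+jb),\label{eq:w2}\\
b\wR_M(\tilde\pi)&=C+b\sum_{j=0}^{L-1}g(\tau+j).\label{eq:w3}
\end{align}
The notation on the left, including the common term $C$, comes from the proof of Theorem III.2 in \cite{PGPK22}. That proof writes out only the sum in \eqref{eq:w1}. Section~\ref{sec:bench} compares \eqref{eq:w3} with other ways to make the third quantity explicit.

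\begin{theorem}\label{thm:many}
Let $\mathcal A$ be finite or infinite, $b>1$ and $n=bM$. Under Assumption~\ref{as:mono}, for every value of $\tau$,
\[
\wR_n(\tilde\pi)\le\wR_n(\tilde\pi^b)\le b\wR_M(\tilde\pi).
\]
The first inequality is strict if and only if $\tau\le n$ and $f(\tau)<1$.
\end{theorem}

\begin{proof}
The function $g$ is nonincreasing, so
\[
g(\tau+jb+i)\le g(\tau+jb)\le g(\tau+j).
\]
Summing over $i$ and $j$ gives both bounds. If $\tau\le n$ and $f(\tau)<1$, then $f(\tau+1)>f(\tau)$, so $f_a(\tau+1)<f_a(\tau)$ for some suboptimal $a$. Thus $g(\tau+1)<g(\tau)$, and the first inequality is strict at $(j,i)=(0,1)$. Otherwise either $L=0$ or $g$ vanishes from $\tau$ on, and all three quantities equal $C$.
\end{proof}

This gives Theorems III.2 and III.4 of \cite{PGPK22}. Since it holds for each value of $\tau$, it holds surely when $\tau$ is random, and the test that selects $\tau$ needs no analysis. The condition for strictness says that $\pi$ is used and that its regret bound is not already zero. The statements in \cite{PGPK22} omit this condition, but the theorem shows that it is necessary.

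\section{Supplementary discussions}

The proofs above do not depend on this section, which explains why the statements take the form they do.

\subsection{Histories of equal length do not suffice}\label{sec:equal}

\begin{proposition}\label{prop:counter}
Let $|\mathcal A|=2$, with gap $\Delta>0$, and let $b,M\ge2$. Among the policies that satisfy Assumption~\ref{as:sub}, and satisfy Assumption~\ref{as:info} for $|h|=|h'|$, there is one with $R_n(\pi^b)>bR_M(\pi)$ and one with $R_n(\pi^b)<R_n(\pi)$.
\end{proposition}

\begin{proof}
Let $\pi(a^*|\,h)=q_{|h|+1}$ for numbers $q_t\in[0,1]$. Histories of equal length then receive the same decision rule, so the restricted Assumption~\ref{as:info} holds. Assumption~\ref{as:sub} says that the running means of $(q_t)$ strictly increase. We have
\begin{align*}
R_n(\pi)/\Delta&=n-\textstyle\sum_{t=1}^{n}q_t,\\
R_n(\pi^b)/\Delta&=n-b\textstyle\sum_{j=0}^{M-1}q_{jb+1},\\
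bR_M(\pi)/\Delta&=n-b\textstyle\sum_{t=1}^{M}q_t.
\end{align*}

1. Take $q_1=0$, $q_2=1$ and $q_t=2/3$ for $t\ge3$. The running mean is $0$ at $t=1$ and $(2t-1)/(3t)$ for $t\ge2$, so it strictly increases. Here $\sum_jq_{jb+1}=(2M-2)/3$ and $\sum_{t\le M}q_t=(2M-1)/3$. Hence $R_n(\pi^b)=bR_M(\pi)+b\Delta/3$.

2. Put $N=n-b\ge2$. Take $q_t=t/n^2$ for $t\le N$, then $q_{N+1}=1$, and $q_t=1/2$ afterwards. The first $N+1$ terms strictly increase and sum to less than $3/2$, so their mean is below $1/2$. The running mean therefore strictly increases throughout. As $N+1$ is the start of a batch,
\[
\sum_{t=1}^nq_t<\frac32+\frac{b-1}{2}\le b\le b\sum_{j=0}^{M-1}q_{jb+1},
\]
and so $R_n(\pi^b)<R_n(\pi)$.
\end{proof}

Thus Theorem III.1 of \cite{PGPK22} is false on the equal-length reading. The second example also shows that sublinearity does not make a policy improve inside every batch, which Step~1 of the original proof infers from it. Step~2 of that proof applies informativeness, a condition on actual counts, to an inequality between expected counts. The coupling \eqref{eq:rec} avoids both inferences because it orders the counts themselves.

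\subsection{Scope of Assumption~\ref{as:info}}

The hypotheses of Theorem~\ref{thm:two} can be met. For instance, $\pi(a^*|\,h)=1-1/(T(h)+2)$ is informative for all pairs of histories, and its regret per round strictly decreases. They are nevertheless restrictive. With two arms, informativeness on either reading forces $\pi(\cdot\,|\,h)$ to depend only on $|h|$ and $T(h)$, and not on the observed rewards. Neither Theorem~\ref{thm:two} nor its original therefore covers UCB or Thompson sampling.

\subsection{The short-horizon benchmark}\label{sec:bench}

In \eqref{eq:w3} the agent retains all observations of the first phase. If it keeps only one per batch there too, the sum becomes $\sum_{j<L}g(m+1+j)$. If the final display in the proof of Theorem III.2 of \cite{PGPK22} is taken literally, the sum becomes $\sum_{t=\tau}^ng(t)$. Both are at least the sum in \eqref{eq:w3}, since $g$ is nonincreasing and nonnegative. Theorem~\ref{thm:many} thus gives the upper bound in these forms as well.

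One could instead stop $\tilde\pi$ after $M$ rounds, keeping the same $\tau$, and multiply its worst-case regret by $b$. This is not the definition in \cite{PGPK22}, because the first phase no longer contributes $C$. Let $\rho$ be the regret per round of $\pi^0$, and put $G(t)=\rho$ for $t<\tau$ and $G(t)=g(t)$ otherwise. The upper bound would then read $\sum_{j<M}G(jb+1)\le\sum_{j<M}G(j+1)$. It holds term by term if $\rho\ge g(\tau)$, and it fails if $M<\tau\le n$ and $\rho<g(n)$.

\subsection{Changing decision sets}\label{sec:changing}

The model in \cite{PGPK22} lets the decision set depend on $t$, but the two-armed proof there treats the gaps as constant. Some such condition is needed. If the gap strictly decreases with $t$, then the uniform policy satisfies Assumptions~\ref{as:info} and~\ref{as:sub} and equals its own batch version, so the strict inequality in \eqref{eq:main} fails.

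Independent, identically distributed contexts $c_t$ cause no difficulty. Suppose that each context has a unique optimal arm, and that Assumption~\ref{as:info} holds for each value of the current context. Give all runs the same pairs $(c_t,U_t)$, and let $p$ and $\Delta$ depend on $c_t$. The regret of round $t$ is $\E[\Delta(c_t)(1-Y^S_t)]$, and the proof of Theorem~\ref{thm:two} is otherwise unchanged.

In Theorem~\ref{thm:many}, let the decision set change arbitrarily between batches, and compute $f$ and $g$ from the current set. The lower bound compares only rounds of the same batch, so it still holds, strictly if $\tau\le n$ and $f(\tau)<1$. The upper bound still holds in the literal form $C+b\sum_{t=\tau}^ng(t)$, because $g\ge0$.

\section{Conclusion}

The bounds of \cite{PGPK22} follow from the inclusions \eqref{eq:nested} and the fact that an informative two-armed policy is never harmed by seeing more rounds. Their worst-case versions follow from the monotonicity of one function. It would be interesting to find a condition that allows dependence on the rewards and still orders the regrets of nested schedules, since the same inclusions would then bound the batch regret of practical policies.

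\end{document}
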